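# Almost Sure Uniqueness of Rational Expectations Priors in Three Random Coefficient Models with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes prior that is coherent and stable under updating is a nonparametric maximum likelihood estimator. With multidimensional types there can be many such priors. We prove that, outside a null set of data, there is exactly one in three standard models with $d$ random coefficients. For Gaussian linear regression with known variances and continuous covariates, with or without a random intercept, this holds exactly when there are at least $d$ observations. For mixed logit, including multinomial and panel versions, it holds once the sample contains $2d+2$ rejected alternatives. For Poisson and proportional hazard regression it holds with $2d+2$ units, of which $d+1$ record an event. In the last two cases the types lie in a compact convex polytope, every random coefficient multiplies a continuous covariate, and the rest of the model is known. No sparsity, nondegeneracy or correct specification is assumed. The proofs rest on Ax's theorem on the transcendence of exponentials.

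## 1. Introduction

In the empirical Bayes (EB) problem of Robbins (1956), each unit has a latent type, and the analyst learns a prior over types from the whole sample. Dardanoni and Demichelis (2024) ask that this prior meet a rational expectations requirement: it should equal the average of the posteriors it generates, and updating should not revive the types it excludes. These *stable fixed points* are the nonparametric maximum likelihood estimators (NPMLE). The requirement determines the analyst's beliefs only if it has a single solution.

Dardanoni and Demichelis prove uniqueness under an independence condition on the likelihood vectors. On a finite grid of types, a small perturbation of the likelihood matrix secures the condition. On a continuum they assume it. An applied researcher cannot perturb the matrix, since its entries are dictated by the model, the covariates, and support points that themselves respond to the data. The question is therefore whether variation in the *data* is enough.

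For scalar types in exponential families and related models, uniqueness follows from total positivity (Lindsay, 1983b; Lindsay and Roeder, 1993). In several dimensions it can fail. Soloff, Guntuboyina and Sen (2025) give a Gaussian example, and Gu and Koenker (2022) give one for threshold binary response. The closest result to ours is Wang (2026), who proves almost sure uniqueness for multivariate Gaussian location mixtures with known positive definite covariances. There, each observation measures every coordinate of its type. Also for location mixtures, Améndola and Rodriguez (2026) prove finiteness of the support, and Jiang (2026) derives uniqueness by counting dimensions when the solutions are sufficiently sparse.

These results do not reach random coefficient models, where an observation may carry a single linear combination of the type, or a single binary choice. Examples are random coefficient regression (Mallet, 1986; Jiang and Guntuboyina, 2021), mixed logit (Train, 2008; Fox et al., 2011; Li, Zhang and Bing, 2026), and random slope versions of the duration model of Heckman and Singer (1984). We prove almost sure uniqueness in all three, at explicit finite sample sizes. Theorems 1 and 2 treat logit and count or duration data, with types in a polytope and random coefficients on continuous covariates only. Theorem 3 treats linear regression with continuous covariates and unrestricted types, and allows a random intercept.

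The argument runs as follows. Multiplicity on a set of positive measure would persist on an open set of samples. There it would give algebraic equations linking the covariates to certain exponentials. A theorem of Ax (1971) implies that these equations survive when the two are moved separately. In regression we can hold the whole matrix of posterior probabilities fixed and change the data at will. In the other models we can replace the covariates in the first order conditions by arbitrary instruments. Both operations lead to a contradiction. Proofs are in the Appendix.

## 2. Setting

There are $n$ units and a closed set $T\subset\mathbb R^d$ of types. Let $p_i(t)>0$ be the likelihood of unit $i$'s outcome under type $t$, and write $p(t)=(p_1(t),\dots,p_n(t))^\top$. For a prior $\pi$ put
$$
\tau_i(\pi)=\int p_i\,d\pi,\qquad D_\pi(t)=\frac1n\sum_i\frac{p_i(t)}{\tau_i(\pi)} .
$$
The average posterior is $D_\pi(t)\,\pi(dt)$. The two requirements of Dardanoni and Demichelis are:

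**Property 1 (Coherence).** $D_\pi=1$ holds $\pi$-almost everywhere.

**Property 2 (Stability).** $D_\pi\le1$ on $T$.

A prior has both properties if and only if it maximizes $\sum_i\ln\tau_i(\pi)$ (Lindsay, 1983a). A maximizer exists in each model below. By strict concavity, all maximizers share one vector $\bar\tau$. Hence
$$
w_i=\frac1{n\bar\tau_i},\qquad D(t)=\sum_iw_ip_i(t),\qquad C=\{t\in T:D(t)=1\}
$$
depend only on the sample. We call the elements of $C$ *contact points*. The sample is *regular* if the family $(p(t))_{t\in C}$ is linearly independent.

**Lemma 1.** *A regular sample has exactly one stable fixed point, and it has at most $n$ atoms.*

Indeed, regularity gives $|C|\le n$. Every stable fixed point is carried by $C$, and its masses solve $\sum_{t\in C}\pi(t)p(t)=\bar\tau$. Regularity is the kind of independence that Dardanoni and Demichelis assume, required only on the face selected by the data.

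**Example 1.** Consider a regression with unit variance and two random coefficients. Two units have covariates $(1,0)$ and responses $\pm3$. Two more have covariates $(0,1)$ and responses $\pm3$. The likelihood depends only on the two marginals of $\pi$, and neither optimal marginal is a point mass. Every coupling of them is a stable fixed point. This remains true for all nearby responses, so continuous responses alone do not give uniqueness. $\triangle$

## 3. Results

### 3.1 Discrete Choice, Counts and Durations

Here $T$ is a compact convex polytope, for instance a box. The covariates form an $N\times d$ matrix $X$ with rows $x_r^\top$, each belonging to one unit. Given known constants $a_r>0$, set
$$
e_r(t)=a_r\exp(x_r^\top t).
$$

In the *logit model* each unit makes a choice on one or more occasions, and each occasion offers at least two alternatives. There is one row for each rejected alternative. The vector $x_r$ holds its attributes minus those of the chosen alternative, and $\ln a_r$ is the corresponding difference in any known part of utility. Identifying an occasion $o$ with its set of rows,
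$$
p_i(t)=\prod_{o\text{ of unit }i}\frac1{\Delta_o(t)},\qquad \Delta_o=1+\sum_{r\in o}e_r .
$$
The numbers of occasions and alternatives may differ across units.

**Theorem 1.** *In the logit model, let $T$ be a compact convex polytope and $N\ge2d+2$. Fix the constants $a_r$ and the grouping of rows into occasions and units. For Lebesgue almost every $X\in\mathbb R^{N\times d}$ the sample is regular. In particular, the stable fixed point is unique and has at most $n$ atoms.*

The proof is in the Appendix. There are finitely many patterns of choices. So if the attributes have a joint density, uniqueness holds with probability one however the choices are generated.

**Example 2.** Each of $n$ goalkeepers faces one penalty, described by $d$ continuous measurements such as speed and placement. The log odds of a save are linear in these, with individual coefficients in $T=[-1,1]^d$. The prior is not identified: $\frac12\delta_t+\frac12\delta_{-t}$ gives a save probability of one half for every shot and every $t$. Nevertheless, for $n\ge2d+2$ there is almost surely one rational expectations prior. $\triangle$

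In the *count model* each unit has one row, so $N=n$, and
$$
p_i(t)=e_i(t)^{y_i}\exp(-e_i(t)),\qquad y_i\in\{0,1,2,\dots\},
$$
up to a factor free of $t$. This is Poisson regression with exposure $a_i$. It is also the proportional hazard model, with $y_i$ indicating a completed spell and $a_i$ the integrated baseline hazard at the observed duration.

**Theorem 2.** *In the count model, let $T$ be a compact convex polytope and $n\ge2d+2$. Fix the $a_i$ and $y_i$, with at least $d+1$ of the $y_i$ positive. For Lebesgue almost every $X\in\mathbb R^{n\times d}$ the sample is regular, so the stable fixed point is unique.*

**Remark 1.** Theorems 1 and 2 use variation in every column of $X$. They do not cover a random intercept or a random coefficient on a dummy variable. Such covariates may enter through $a_r$ with given coefficients. We do not claim that the threshold $2d+2$ is sharp.

### 3.2 Linear Regression

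Now let $T=\mathbb R^d$ and, with known $\sigma_i>0$,
$$
p_i(t)=\exp\{-(y_i-x_i^\top t)^2/2\sigma_i^2\}.
$$
Either all $d$ columns of $X$ are free, or $d\ge2$, the first column consists of ones, and the others are free.

**Theorem 3.** *If $n\ge d$, the sample is regular for Lebesgue almost every value of $y$ and the free columns of $X$, so the stable fixed point is unique. If $n<d$, it is never unique.*

Thus almost every perturbation of the covariates and responses in Example 1 removes the multiplicity.

**Remark 2.** In all three uniqueness statements the exceptional set is also nowhere dense. Uniqueness holds on an open set of full measure.

### 3.3 Grids

In practice the prior is computed on a grid. When there are several solutions on the continuum, the answer may keep depending on the grid as it is refined. The theorems exclude this.

**Corollary 1.** *Take a regular sample in one of the three models, with stable fixed point $\bar\pi$. Let $T_k\subset T$ be finite sets with $\operatorname{dist}(t,T_k)\to0$ for every $t\in T$. Then any stable fixed points $\pi_k$ on $T_k$ converge weakly to $\bar\pi$. Each unit's posterior converges weakly as well.*

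Dardanoni and Demichelis obtain convergence of this kind from their independence assumption. Under the conditions of Theorems 1–3, it holds for almost every sample.

## References

Améndola, C. and J. I. Rodriguez (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93, 252–268.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.* 48, 584–606.

Dardanoni, V. and S. Demichelis (2024). Rational expectations in empirical Bayes. arXiv:2411.06129.

van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19–56.

Fox, J. T., K. Kim, S. P. Ryan and P. Bajari (2011). A simple estimator for the distribution of random coefficients. *Quant. Econ.* 2, 381–418.

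Gu, J. and R. Koenker (2022). Nonparametric maximum likelihood methods for binary response models with random coefficients. *J. Amer. Statist. Assoc.* 117, 732–751.

Heckman, J. and B. Singer (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* 52, 271–320.

Jiang, H. (2026). Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Li, M., P. Zhang and X. Bing (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

Lindsay, B. G. (1983a,b). The geometry of mixture likelihoods, I and II. *Ann. Statist.* 11, 86–94 and 783–792.

Lindsay, B. G. and K. Roeder (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* 21, 139–147.

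Mallet, A. (1986). A maximum likelihood estimation method for random coefficient regression models. *Biometrika* 73, 645–656.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.* 1, 157–163.

Soloff, J. A., A. Guntuboyina and B. Sen (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. R. Stat. Soc. B* 87, 1–32.

Wang, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

## 4. Appendix: Proofs

We use three known facts. Transcendence degrees are over $\mathbb C$.

**Fact 1** (Wilkie, 1996; van den Dries and Miller, 1994). Call a set *definable* if it is described by a first order formula using real constants, $+$, $\times$, $<$ and $\exp$. A definable set either has interior points, or is null and nowhere dense. A definable family of nonempty sets has a definable selection. A definable map on an open set is real analytic on some ball.

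**Fact 2** (Ax, 1971, Theorem 3). Let $u=(u_1,\dots,u_k)$ be holomorphic on a connected open subset of $\mathbb C^m$ with coordinates $z$. Let $\kappa$ be the dimension of the rational span of the $u_l$ modulo constants. Then
$$
\operatorname{trdeg}\mathbb C(u,e^u)\ge\kappa+\operatorname{rank}(\partial u/\partial z).
$$

It follows that
$$
\operatorname{trdeg}\mathbb C(z,u,e^u)\ge\kappa+m,\qquad \operatorname{trdeg}\mathbb C(e^u)\le\kappa. \tag{1}
$$
For the first inequality, append $\lambda z_1,\dots,\lambda z_m$ to $u$. For all but countably many $\lambda$, Fact 2 gives the bound $\kappa+2m$. Now discard the $m$ new exponentials. The second inequality holds because integer relations among the $u_l$ give multiplicative relations among the $e^{u_l}$.

**Fact 3** (see Chirka, 1989). Under a holomorphic map of complex manifolds, the preimage of an analytic set of pure codimension $k$ has codimension at most $k$ at each of its points. Next, suppose an analytic set has dimension at least $m$ at a point $P$, and $P$ is isolated in its fibre under a holomorphic map to $\mathbb C^m$. Then, over some ball, the map has a holomorphic section with values in any prescribed neighbourhood of $P$.

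### 4.1 Persistent irregularity

A maximizer exists when $T$ is compact. For regression, take a sequence $t_k$ along which $p(t_k)$ converges. Pass to a subsequence on which each $x_i^\top t_k$ converges or tends to $\pm\infty$. The range of a linear map is closed, so some $t$ attains all the finite limits. Then $p(t)\ge\lim p(t_k)$ coordinatewise. Hence maximizing over the closed convex hull of $p(T)$ produces an actual prior.

Let $z$ denote the free data: $X$ in Theorems 1 and 2, and $y$ with the free columns of $X$ in Theorem 3. For a face $\Phi_j$ of $T$, write $B_j$ both for its direction space and for a matrix whose columns are a basis of that space. In regression the only face is $\mathbb R^d$.

**Lemma 2.** *Suppose the irregular samples do not form a null set. Then there are a ball $U$ of data, an integer $2\le J\le n+1$, and real analytic maps $t_1,\dots,t_J,w,c$ on $U$, with $w$ as in Section 2, such that:*

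1. *The $t_j$ are distinct contact points, and each stays in the relative interior of a fixed face $\Phi_j$.*
2. *The kernel of $F=(p_i(t_j))$ is spanned by $c$. The support of $c$ is constant, and one fixed entry equals $1$.*
3. *The entries of $w$ and $c$ are algebraic over the function field $\mathbb C(F)$.*
4. *For every $j$, and for every free data coordinate $\zeta$ of any unit $i$,*
$$
B_j^\top\sum_lw_l\nabla p_l(t_j)=0, \tag{2}
$$
$$
\sum_jc_j\,(\partial_\zeta p_i)(t_j)=0. \tag{3}
$$

*Proof.* By Carathéodory's theorem, $\bar\tau$ is a positive combination of independent vectors $p(t)$ with $t\in C$. Taking the inner product with $w$ shows that the coefficients sum to one. Extend these vectors to a basis of the span of $p(C)$, using contact points. If the sample is irregular, there is a further contact point, and we add it.

Thus irregularity is equivalent to the existence of at most $n+1$ distinct points with two properties. A subset with independent likelihood vectors carries a stable fixed point whose $D$ equals $1$ at all the points. And $F$ has a one-dimensional kernel. This condition is definable. Fact 1 gives (1) and (2) of the lemma, with analytic masses $\pi$ on a fixed subset. Definability also yields Remark 2 once the theorems are proved.

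The vector $c$ is rational in $F$. Let $F_0$ consist of the independent columns carrying $\pi$. The masses solve
$$
F_0^\top w=\mathbf 1,\qquad w_i=\frac1{n(F_0\pi)_i}.
$$
The Jacobian in $\pi$ is $-nF_0^\top\operatorname{diag}(w_i^2)F_0$, which is nonsingular. So $\pi$ and $w$ are algebraic over $\mathbb C(F)$.

Equation (2) holds because $t_j$ maximizes $D$. Differentiating $D(t_j)=1$ in $\zeta$ and using (2) gives
$$
\sum_l(\partial_\zeta w_l)F_{lj}+w_i(\partial_\zeta p_i)(t_j)=0 .
$$
Multiply by $c_j$ and sum over $j$ to obtain (3). ∎

The last step is an envelope argument of the type used by Cox (2020) for almost sure uniqueness of optimizers. The work lies in showing that (2) and (3) are incompatible. We begin with regression, where this is shortest.

### 4.2 Proof of Theorem 3

If $n<d$, translating a maximizer along $\ker X$ gives another. If $n=d$ and $X$ is invertible, $X^{-1}y$ is the only point maximizing every $p_i$, and it is the only contact point.

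Let $n>d$ and suppose the theorem fails. Apply Lemma 2 and shrink $U$ so that $X$ has rank $d$. Put $V_j=\operatorname{diag}(w_iF_{ij}/\sigma_i^2)$. Equation (2) says that
$$
t_j=(X^\top V_jX)^{-1}X^\top V_jy. \tag{4}
$$
The $t_j$ are distinct, so the $V_j$ are pairwise non-proportional. Equation (3), for $\zeta=y_1,\dots,y_n$, becomes
$$
\sum_jc_jS(V_j,X)\,y=0,\qquad S(V,X)=V-VX(X^\top VX)^{-1}X^\top V. \tag{5}
$$

Apply (1) to the exponents $u_{ij}=-(y_i-x_i^\top t_j)^2/2\sigma_i^2$, whose exponentials are the $F_{ij}$. The field $\mathbb K=\mathbb C(F,w,c)$ has transcendence degree at most $\kappa$. By (4), $\mathbb K(z)$ contains every $u_{ij}$, so its transcendence degree is at least $\kappa+\dim U$. Therefore *the data coordinates are algebraically independent over $\mathbb K$*.

Consequently (5) remains true when the data are replaced by indeterminates and $c_j,V_j$ are left unchanged. Evaluate $c_j,V_j$ at one point of $U$. Then $\sum_jc_jS(V_j,\tilde X)=0$ for every real $\tilde X$ of rank $d$, with a first column of ones if the model has an intercept.

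Let $H=\mathbf 1^\perp$ if there is an intercept, and $H=\mathbb R^n$ otherwise. In both cases $\dim H>n-d$. If the columns of $\Gamma$ are a basis of $\ker\tilde X^\top$, then
$$
S(V,\tilde X)=\Gamma(\Gamma^\top V^{-1}\Gamma)^{-1}\Gamma^\top .
$$
Every $(n-d)$-dimensional subspace of $H$ arises as such a kernel. Hence
$$
\sum_jc_j(\Gamma^\top V_j^{-1}\Gamma)^{-1}=0 \tag{6}
$$
whenever $\Gamma$ has independent columns $\gamma_1,\dots,\gamma_{n-d}$ in $H$.

Let $\Omega_j$ be the quadratic form $V_j^{-1}$ restricted to $H$. These forms are pairwise non-proportional. This needs checking only with an intercept. Then $n\ge3$, and a diagonal form vanishing on all differences of coordinate vectors is zero.

The top left entry of (6) reads
$$
\sum_j\frac{c_j}{\bar\Omega_j(\gamma_1)}=0,
$$
where $\bar\Omega_j$ is the positive definite form induced on $H/G$, with $G=\operatorname{span}(\gamma_2,\dots,\gamma_{n-d})$. The dual of $\bar\Omega_j$ is the restriction of the dual of $\Omega_j$ to the annihilator of $G$, which has dimension at least two. Non-proportional forms remain non-proportional on a generic plane. So for generic $G$ the $\bar\Omega_j$ are pairwise non-proportional.

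Along a generic affine line in $H/G$ they become non-proportional positive quadratics in one variable. Their pairs of complex roots are disjoint, so their reciprocals are linearly independent. Thus $c=0$, a contradiction. ∎

### 4.3 Scores in the logit and count models

From now on the assumptions of Theorem 1 or Theorem 2 hold. For a row $r$ of unit $i$, let $q_r=\partial p_i/\partial\ln e_r$. Write $q_r=g_r\bar q_r$, where
$$
\begin{aligned}
&\text{logit:}&&g_r=1,&&\bar q_r=-p_ie_r/\Delta_o\quad(r\in o),\\
&\text{count:}&&g_i=\exp(-e_i),&&\bar q_i=e_i^{y_i}(y_i-e_i).
\end{aligned}
$$
The vector $\bar q$ is rational in $e$. Conversely, *$e$ is algebraic over $\mathbb C(\bar q)$*. This is clear for counts. For logit, a unit with $k$ occasions satisfies the monic equation
$$
p_i^{k+1}=\prod_o\Big(p_i+\sum_{r\in o}\bar q_r\Big),
$$
and $e_r=-\bar q_r/(p_i+\sum_{s\in o}\bar q_s)$.

Say that $X$ is in *general position* if:

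- **(a)** Whenever $B$ is $\mathbb R^d$ or the direction space of a face, and $m_1,\dots,m_k\in\mathbb Q^N$ are independent with $k\le\dim B$, the forms $t\mapsto m_l^\top Xt$ are independent on $B$.
- **(b)** The vector $(\ln a_r)$ is either zero or outside the column space of $X$.

Almost every $X$ is in general position, since only countably many proper algebraic sets are excluded. In this subsection we fix such an $X$. Types may now be complex, away from the poles of $\bar q$. The *hull* of a face is its complex affine hull.

**Lemma 3.** *Along a nonconstant holomorphic curve in the hull of a face of dimension $b\ge1$, the vector $\bar q$ cannot satisfy $b$ independent linear equations with constant coefficients. Moreover, the values of $\bar q$ on any open subset of that hull span $\mathbb C^N$.*

*Proof.* Let $\mu$ be the dimension of the space of $m\in\mathbb Q^N$ for which $m^\top Xt$ is constant along the curve. By (a), $\mu<b$ and the curve lies in an affine space of dimension $b-\mu$. Fact 2 gives
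$$
(b-\mu)+\operatorname{trdeg}\mathbb C(e)\ge N-\mu+1 .
$$
So $\operatorname{trdeg}\mathbb C(\bar q)\ge N-b+1$, which proves the first claim. A linear equation holding on an open subset of the hull would extend to the hull of an edge, contradicting the case $b=1$. ∎

Call the model *symmetric* if it is the logit model, each unit has one row, and all $a_r=1$.

**Lemma 4.** *In the symmetric model, $t$ and $-t$ are both contact points only if $t=0$.*

*Proof.* We have $D(t)+D(-t)=\sum_iw_i$ identically, so here $\sum_iw_i=2$. The segment $[-t,t]$ lies in $T$, where $D\le1$. Hence $D=1$ on it, that is,
$$
\sum_iw_i\tanh(s\,x_i^\top t/2)=0\quad\text{for all }s.
$$
The functions $\tanh(\alpha s)$ with distinct $\alpha>0$ are linearly independent. So each nonzero value of $|x_i^\top t|$ occurs at least twice. Then $Xt$ satisfies at least $N/2\ge d$ independent integer equations, and (a) gives $t=0$. ∎

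**Lemma 5.** *Let $t,\tilde t$ be holomorphic submersions from a ball to the hulls of two faces of positive dimension. Suppose $\bar q(\tilde t)=\lambda\Lambda\bar q(t)$, where $\lambda$ is a nonvanishing holomorphic function and $\Lambda$ is a constant invertible diagonal matrix, equal to the identity in the logit model. Then either $\tilde t=t$, or the model is symmetric and $\tilde t=-t$.*

*Proof.* Let $b,\tilde b$ be the dimensions of the faces. A tilde denotes evaluation at $\tilde t$.

*The two types are affinely related.* Let $\mu$ be the dimension of the space of rational pairs $(m,\tilde m)$ for which $m^\top Xt+\tilde m^\top X\tilde t$ is constant. Since $\tilde e$ is algebraic over $\mathbb C(e,\lambda)$, Fact 2 gives
$$
2N-\mu+b\le b+\tilde b+N+1 .
$$
So $\mu\ge N-1-\tilde b>d$. By (a), this space of pairs projects injectively to each of its two components. Applying (a) again, $\tilde t$ is an affine function of $t$, and conversely.

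*Factorization.* We can now regard $e_r$ and $\tilde e_r$ as exponentials of affine functions on the first hull. Call the linear part of an exponent its *frequency*. The $2N$ frequencies generate a free abelian group. The corresponding exponentials span a Laurent polynomial ring, which has unique factorization and whose units are the monomials.

By (a), the frequencies of the $e_r$ are rationally independent, and so are those of the $\tilde e_r$. Nonzero polynomials in disjoint sets of the $e_r$ are therefore coprime. Indeed, the Newton polytope of a common factor is parallel to two subspaces meeting only at zero. The same holds for the $\tilde e_r$. For each irreducible $f$, the hypothesis gives
$$
\operatorname{ord}_f\bar q_r(\tilde t)-\operatorname{ord}_f\bar q_r(t)\ \text{ does not depend on }r. \tag{7}
$$

*Count model.* Let $y_i>0$. An irreducible factor of $y_i-e_i$ has positive order in $\bar q_i$ and order zero in all other coordinates. The same is true with tildes. By (7), $y_i-\tilde e_i$ is a unit times $y_i-e_i$. Comparing terms gives $\tilde e_i/y_i=(e_i/y_i)^{\pm1}$.

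The plus sign makes $\lambda$ constant. The minus sign makes $\lambda$ a constant multiple of $e_i^{-2y_i-1}$. At least two $y_i$ are positive and the frequencies are independent, so every sign is plus. Thus $x_i^\top(\tilde t-t)=0$ for at least $d$ rows, and $\tilde t=t$.

*Logit model.* Within an occasion $\bar q_r/\bar q_s=e_r/e_s$. So $\tilde e_r=\nu_oe_r$ for all $r\in o$, for some monomial $\nu_o$.

We first justify taking logarithms. All identities below, and those just used for counts, are equalities between exponentials. They determine the exponents up to constants in $2\pi\sqrt{-1}\,\mathbb Z$. In the only application of this lemma, $t$ and $\tilde t$ take values arbitrarily close to real points, so these constants vanish. *We take this proviso as part of the lemma:* all imaginary parts of $Xt$ and $X\tilde t$ are smaller than $1$ in absolute value.

If there is only one occasion, then $(x_r-x_s)^\top(\tilde t-t)=0$ for all $r,s$, and $\tilde t=t$.

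Suppose there are several. Let $f$ divide $\Delta_o$ with multiplicity $k>0$. Then $\operatorname{ord}_f\bar q_r$ equals $-2k$ on $o$, $-k$ on the other occasions of the same unit, and $0$ elsewhere. This pattern is nonconstant and, even up to an additive constant, determines $o$ and $k$. By (7), $\tilde\Delta_o=\omega\Delta_o$ for a monomial $\omega$. Comparing terms,
$$
\{1\}\cup\{\nu_oe_r:r\in o\}=\{\omega\}\cup\{\omega e_r:r\in o\}.
$$
If $\omega=1$, then $\nu_o=1$. Otherwise $\omega=1/e_s$ for some $s\in o$. A second row $r\in o$ would then make $e_r=\omega e_r/\omega$ a ratio of two of the $e$'s, contradicting independence of the frequencies. So in this case $o=\{s\}$ and $\tilde e_s=1/e_s$.

Thus $\tilde e_r=e_r^{\pm1}$ for every row, and one of the signs occurs at least $d$ times. If it is plus, $\tilde t=t$. If it is minus, $t+\tilde t$ is constant. Then all signs are minus, and every occasion has one row. If a unit had two rows $r,s$, proportionality would give $e_r=e_s$, which is impossible. Finally $X(t+\tilde t)=-2(\ln a_r)_r$. By (b), the model is symmetric and $\tilde t=-t$. ∎

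### 4.4 Proof of Theorems 1 and 2

Suppose the conclusion fails, and apply Lemma 2 with $X$ of rank $d$ on $U$. Let $q_j=q(t_j)$. Let $W$ be the $N\times N$ diagonal matrix giving each row the weight $w_i$ of its unit. Equations (2) and (3) read
$$
B_j^\top X^\top Wq_j=0\quad(j\le J),\qquad\sum_jc_j\,q_jt_j^\top=0. \tag{8}
$$
Each $q_j$ is nonzero. This is clear for logit. For counts, $q_j=0$ would make $t_j$ the only point maximizing every $p_i$, and hence the only contact point.

Let $M$ be the set of $j$ for which $c_j\ne0$ and $\Phi_j$ is not a vertex.

**Step 1: $M$ is not empty.** Otherwise $t_j$ is constant whenever $c_j\ne0$. Differentiating $Fc=0$ and using (3) gives $F\,\partial c=0$. By the normalization, $c$ is constant. By analyticity, $\sum_jc_jp_i(t_j)=0$ for every unit $i$ and all real values of its covariates.

Put $x_r=s\nu$ in one row of unit $i$, and let $\alpha_j=\nu^\top t_j$. Choose $\nu$ so that, on the support of $c$, $\alpha_j=\pm\alpha_l$ only when $t_j=\pm t_l$.

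In the count model take $y_i>0$. The functions $\exp(y_i\alpha_js-a_ie^{\alpha_js})$ have pairwise different orders as $s\to+\infty$. They are therefore independent, a contradiction.

In the logit model,
$$
p_i(t_j)=\frac{K_j}{1+A_je^{\alpha_js}},
$$
with $A_j,K_j>0$ depending on the unit's other rows. Take $j$ in the support of $c$ with $|\alpha_j|$ largest. Its poles closest to the real axis can be cancelled only by an index $l$ with $t_l=-t_j$. Cancellation requires $A_jA_l=1$ and $c_jK_j=c_lK_l$.

Another row in the same occasion would make $A_jA_l$ nonconstant in the covariates. Another occasion would then make $K_j/K_l$ nonconstant. So the unit has one row and $a_r=1$. This holds for every unit, so the model is symmetric, contradicting Lemma 4.

**Step 2: a dimension count.** On $U$, consider the exponents $x_r^\top t_j$. In the count model include also the exponents $-e_r(t_j)$. Let $R$ be the space of rational linear combinations of these exponents that are constant on $U$, and let $\kappa$ be as in Fact 2.

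Up to constant factors, their exponentials form the vector $E$ with entries $e_r(t_j)$ and, for counts, $g_r(t_j)$. Both $F$ and the $q_j$ are rational in $E$. Put
$$
\mathbb K=\mathbb C(E,w,c),\qquad\varepsilon=\operatorname{trdeg}\mathbb C(E)=\operatorname{trdeg}\mathbb K .
$$

Let $s$ be the generic dimension of $\sum_jq_j\otimes B_j$. The first part of (8) imposes $s$ independent linear equations over $\mathbb K$ on $X$. Hence $\operatorname{trdeg}\mathbb K(X)\le\varepsilon+Nd-s$.

The types $(t_j)$ satisfy affine equations over $\mathbb K(X)$: membership in the hulls, the relations in $R$, and the second part of (8). The associated homogeneous system is
$$
\delta_j\in B_j,\qquad\sum_{r,j}m_{rj}\,x_r^\top\delta_j=0\ \ (m\in R),\qquad\sum_jc_jq_j\delta_j^\top=0, \tag{9}
$$
where $m_{rj}$ is the coefficient of $x_r^\top t_j$ in the relation $m$. Let $\ell$ be the dimension of its solution space. By (1), $\kappa+Nd\le\varepsilon+(Nd-s)+\ell$, that is,
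$$
\ell\ge s+(\kappa-\varepsilon). \tag{10}
$$

**Step 3: replacing covariates by instruments.** The relations in $R$ place $E(U)$ in a coset $\mathbb T$ of an algebraic torus of dimension $\kappa$. The Zariski closure $\mathcal E$ of $E(U)$ in $\mathbb T$ is irreducible, of codimension $\kappa-\varepsilon$.

Now fix $X\in U$ in general position, at which $\dim\sum_jq_j\otimes B_j$ and $\operatorname{rank}(q_j)_{j\in M}$ take their generic values. From here on $t_j,q_j,c,W$ denote values at this point. Define
$$
q^j(t)=\operatorname{diag}(g(t_j))\,\bar q(t),
$$
so that $q^j(t_j)=q_j$.

The complex solutions $\delta$ of (9) form a space of dimension at least $\ell$. Given such a $\delta$, define $E(\delta)$ by multiplying each entry $e_r(t_j)$ by $\exp(x_r^\top\delta_j)$ and leaving the entries $g_r(t_j)$ unchanged. By the middle equations of (9), $E(\delta)\in\mathbb T$. By Fact 3 and (10), the set
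$$
\mathcal S=\{\delta:E(\delta)\in\mathcal E\}
$$
has dimension at least $s$ at $0$.

The rational function of $E$ that gives $q_j$ takes the value $q^j(t_j+\delta_j)$ at $E(\delta)$. Minors that vanish on $E(U)$ vanish on $\mathcal E$. So, for $\delta\in\mathcal S$ near $0$,
$$
\dim\sum_jq^j(t_j+\delta_j)\otimes B_j=s,\qquad
\operatorname{rank}\big(q^j(t_j+\delta_j)\big)_{j\in M}=\operatorname{rank}(q_j)_{j\in M}. \tag{11}
$$

Consider the pairs $(Z,\delta)\in\mathbb C^{N\times d}\times\mathcal S$ satisfying
$$
B_j^\top Z^\top q^j(t_j+\delta_j)=0\qquad(j\le J). \tag{12}
$$
By (11), near $\delta=0$ they form a vector bundle of rank $Nd-s$ over $\mathcal S$. This set contains $(WX,0)$ by (8), and has dimension at least $Nd$ there.

The matrix $WXB_j$ has full column rank. By Lemma 3, the $j$th equation of (12) with $Z=WX$ has no curve of solutions. So $(WX,0)$ is isolated in its fibre over $Z$.

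Fact 3 now gives a holomorphic solution $\delta(Z)\in\mathcal S$ of (12) on an open ball of matrices $Z$. Write
$$
\theta_j(Z)=t_j+\delta_j(Z),\qquad v_j(Z)=q^j(\theta_j(Z)).
$$
We take $\delta$ so small that the $v_j$ are nonzero, the $\theta_j$ are distinct, and the imaginary parts of $X\theta_j$ are smaller than $1$ in absolute value. In the symmetric model, Lemma 4 lets us also arrange $\theta_j\ne-\theta_l$ for $j\ne l$.

**Step 4: the scores have low rank.** Let $j\in M$. Differentiating (12) gives
$$
B_j^\top Z^\top Dq^j(\theta_j)\,d\theta_j=-B_j^\top\,dZ^\top v_j .
$$
The right side takes every value as $dZ$ varies. So the square matrix $H_j=B_j^\top Z^\top Dq^j(\theta_j)B_j$ is invertible, and
$$
d\theta_j=-G_j\,dZ^\top v_j,\qquad G_j=B_jH_j^{-1}B_j^\top . \tag{13}
$$
In particular, $\theta_j$ is a submersion to the hull of $\Phi_j$.

The last equation of (9) holds for $\delta(Z)$ with constant coefficients. Hence $\sum_{j\in M}c_jq_j\,d\theta_j^\top=0$. At a given $Z$, choose $\eta,\xi\in\mathbb C^d$ with $h_j=\xi^\top G_j\eta\ne0$ for all $j\in M$. Take $dZ=\beta\eta^\top$ with $\beta\in\mathbb C^N$ arbitrary, and multiply on the right by $\xi$. This gives
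$$
\sum_{j\in M}c_jh_j\,q_jv_j^\top=0 .
$$
By Sylvester's inequality, $\operatorname{rank}(q_j)_{j\in M}+\operatorname{rank}(v_j)_{j\in M}\le|M|$. Using (11), $|M|\le n+1\le N+1$ and $N\ge2d+2$, we obtain
$$
\operatorname{rank}(v_j)_{j\in M}\le\frac{|M|}2\le\frac{N+1}2<N-d. \tag{14}
$$

**Step 5: low rank is impossible.** This step adapts the classical trisecant lemma. By (14) and Step 1, the vectors $v_j$, $j\in M$, are dependent. Shrink the ball so that every subfamily has constant rank. Relabel a minimal dependent subfamily as $v_0,\dots,v_\rho$. Then $1\le\rho<N-d$, and
$$
\sum_{j=0}^\rho\lambda_j(Z)\,v_j(Z)=0 \tag{15}
$$
with holomorphic, nonvanishing $\lambda_j$.

If $\rho=1$, Lemma 5 gives $\theta_0=\theta_1$, or $\theta_0=-\theta_1$ in the symmetric model. Step 3 excludes both.

Let $\rho\ge2$. Put $L=\operatorname{span}(v_1,\dots,v_\rho)$, and let $L_j$ be the column space of $Dq^j(\theta_j)B_j$. The vectors $v_j$ with $0\le j\le\rho$ and $j\ne2$ are independent. So we can prescribe $dZ^\top v_1$ freely while keeping $dZ^\top v_j=0$ for $j\ne1,2$. By (13), $d\theta_1$ is then an arbitrary direction of its hull, and only $\theta_1$ and $\theta_2$ move. Differentiating (15) shows that, for every $Z$,
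$$
L_1\subset L+L_2. \tag{16}
$$

Since $v_1,\dots,v_\rho$ are independent, (13) also shows that $Z\mapsto(\theta_1,\dots,\theta_\rho)$ is a submersion to the product of the hulls. We may therefore hold $\theta_2,\dots,\theta_\rho$ fixed and let $\theta_1$ range over an open subset of its hull. The space
$$
L'=\operatorname{span}(v_2,\dots,v_\rho)+L_2
$$
is then fixed, of dimension at most $\rho-1+d$.

By (16), modulo $L'$, every derivative of $q^1$ along the hull is a multiple of $q^1$. Thus, on a smaller open set, the image of $q^1$ in $\mathbb C^N/L'$ stays on one line through the origin. The values of $q^1$ on that set span at most $\rho+d<N$ dimensions. This contradicts Lemma 3 and proves both theorems. ∎

### 4.5 Proof of Corollary 1

Move the atoms of $\bar\pi$ to nearest points of $T_k$. The likelihood of the resulting prior tends to the maximum, and hence so does that of $\pi_k$. Strict concavity gives $\tau(\pi_k)\to\bar\tau$, and so $\int(1-D)\,d\pi_k\to0$.

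The function $1-D$ is bounded away from zero outside any neighbourhood of $C$. For compact $T$ this is immediate. In regression, regularity forces $X$ to have rank $d$. Any limit of $p(t)$ as $|t|\to\infty$ then has a zero coordinate. By Section 4.1 it is dominated by a strictly positive vector in $p(T)$. Hence $\limsup_{|t|\to\infty}D(t)<1$.

The sequence $\pi_k$ is therefore tight. Every limit point is carried by $C$ and has fitted vector $\bar\tau$, so it equals $\bar\pi$. Each $p_i$ is bounded and continuous, so the posteriors $p_i\,d\pi_k/\tau_i(\pi_k)$ converge as well. ∎
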